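# Critical dimension for the variety among students in online AdaTron ensemble learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $K$ simple perceptrons that differ only in their initial weights and learn a noiseless teacher from common examples by the online AdaTron rule. In the thermodynamic limit such students are known to stay diverse, so that combining them lowers the generalization error. We ask whether this remains true when the input dimension $N\ge3$ is fixed and the number of examples tends to infinity. For inputs uniform on the sphere and a common constant learning rate $0<\eta\le2$, we prove that the variety among students is maintained at every such rate if and only if $N\ge14$. When it is maintained, the weight mean improves on one student by a constant factor asymptotically. For $3\le N\le13$ and all sufficiently small rates, the students almost surely approach one another faster than they approach the teacher. The gain from the weight mean or the majority vote then disappears for every fixed $K$. At $\eta=1$ this collapse occurs for $N=3,4,5$, and the variety is maintained for $N\ge7$.

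## I. INTRODUCTION

An ensemble of learning machines (students) is useful only while its members differ. If all students receive the same examples in the same order, their only source of difference is the initial condition. The learning rule decides whether that difference survives.

Hara and Okada [1] studied this problem for linear perceptrons. Urbanczik [2] treated large ensembles of perceptrons with sign outputs. He found that perceptron learning asymptotically reduces the generalization error by the factor $1/\sqrt2$, and noted that the same holds for AdaTron learning. He also found optimized soft rules under which the ensemble shrinks to a point. Miyoshi, Hara and Okada [3] compared Hebbian, perceptron and AdaTron learning [4–6] for a finite number $K$ of students. They concluded that AdaTron learning is the best of the three at "maintaining variety among students."

These theories first send the input dimension $N$ to infinity. In a finite network, the distance between two students and their distance from the teacher both decay as random products, and it is not clear which decays faster. To our knowledge this comparison has not been made for any finite $N$.

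In this paper we make it for AdaTron learning with a noiseless teacher, spherical inputs and a common constant rate $\eta\in(0,2]$. We first relate the ensemble error to the variety among students. We then reduce the fate of the variety to inequalities for a one-dimensional Markov chain, and finally evaluate these inequalities. The outcome is a sharp critical dimension. For $N\ge14$ the variety is maintained at all rates, whereas for $3\le N\le13$ it collapses at small rates. At $\eta=1$ we decide every $N\ge3$ except $N=6$. No thermodynamic limit or self-averaging assumption is used.

Our method comes from the theory of stochastic flows. Le Jan [7] and Baxendale and Harris [8] showed that the top Lyapunov exponent of an isotropic Brownian gradient flow changes sign at dimension four. Baxendale and Stroock [9] controlled two nearby trajectories by small powers of their distance, and Chemnitz and Engel [10] applied that idea to stochastic gradient descent. Here all trajectories converge to the teacher, so the relevant quantity is a difference of two contraction rates.

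## II. MODEL

Fix $N\ge3$ and a unit teacher vector $B\in\mathbb R^N$. The inputs $x^0,x^1,\dots$ are independent and uniform on the unit sphere. The initial students $J_1^0,\dots,J_K^0$ are independent standard Gaussian vectors. Every student is updated by

$$J_k^{m+1}=J_k^m-\eta\,(J_k^m\cdot x^m)\,\Theta\big(-(J_k^m\cdot x^m)(B\cdot x^m)\big)\,x^m,\tag{1}$$

where $\Theta$ is the step function and $0<\eta\le2$. Since Eq. (1) is homogeneous in $J_k$, only directions matter. It is the AdaTron rule of Ref. [3] with the student length $l$ reset to $1/\eta$ after each step, and the rule with learning rate $\eta l$ in Ref. [6].

Let $R_k=\cos\theta_k$ be the direction cosine between $B$ and $J_k$, and $q_{kk'}$ that between $J_k$ and $J_{k'}$. The generalization error of student $k$ is $\epsilon_k=\theta_k/\pi$. We write $\epsilon_{\rm MV}$ for the error of the majority vote, with ties broken arbitrarily, and $\epsilon_{\rm WM}$ for that of the weight mean $\sum_kJ_k/|J_k|$.

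Let $n_k$ be the unit vector along the projection of $J_k$ onto $B^\perp$. The angle $\phi$ between $n_1$ and $n_2$ is the angle between two students as seen from the teacher:

$$\cos\phi=\frac{q_{12}-R_1R_2}{\sqrt{(1-R_1^2)(1-R_2^2)}} .$$

We say that the variety *collapses* if $(1-q_{12}^m)/(1-R_1^m)\to0$ almost surely. We say that it is *maintained* if $1/\sin\phi^m$ is bounded in probability. The two cases exclude each other.

Below, $\langle\cdot\rangle$ denotes an average, a prime denotes the value after one step, and $t_+=\max(t,0)$. Constants $C$ may depend on $N$, $\eta$ and $K$.

## III. THEORY

Put $z=\mathrm{sgn}(B\cdot x)\,x$, so that $J'=J+\eta(-J\cdot z)_+z$. We can write $z=(sB-w)/\sqrt{1+s^2}$. Here $w$ is uniform on the unit sphere of $B^\perp$, and $s\ge0$ is independent of $w$ with density proportional to $(1+s^2)^{-N/2}$.

A student with $J\cdot B>0$ is proportional to $B+\xi$, where $\xi\in B^\perp$ and $|\xi|=\tan\theta$. It errs when $\xi\cdot w>s$, and Eq. (1) becomes

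$$\xi'=\frac{(1+s^2)\xi-\eta fw}{1+s^2+\eta fs},\qquad f=(\xi\cdot w-s)_+ .\tag{2}$$

**Lemma 1.** *For each student, $\theta^m\to0$ almost surely, $\langle(\theta^m)^2\rangle\le C/m^2$, and $1/(m\theta^m)$ is bounded in probability.*

*Proof.* Since $\eta\le2$, the length $|J|$ never increases, while $J\cdot B$ never decreases. Thus the hemisphere $J\cdot B>0$ is absorbing, and $\theta$ does not increase there.

Every student can be steered into this hemisphere. If $\theta=\pi$, a generic input makes $\theta<\pi$. If $\pi/2\le\theta<\pi$, take a ray between $B$ and $J$ whose angle from $B$ lies in $(\theta-\pi/2,\pi/2)$, and take $z$ orthogonal to it in the same plane. The projection of $J$ onto this ray has positive overlap with $B$. Repeating $z$ drives $J$ to that projection if $\eta\le1$, and one presentation gives a larger overlap if $\eta>1$. By continuity and compactness, the entrance time has an exponential tail.

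In the hemisphere, with $|J|=1$,

$$\langle\cos\theta'\rangle-\cos\theta\ \ge\ \eta\langle(-J\cdot z)_+\,B\cdot z\rangle=\frac{\eta(\sin\theta-\theta\cos\theta)}{\pi N}\ \ge\ \frac{\theta^3}{C}.$$

By Jensen's inequality, $y_m=\langle1-\cos\theta^m\rangle$ obeys $y_{m+1}\le y_m-y_m^{3/2}/C$ from any start in the hemisphere. Hence $y_m\le C/m^2$, which gives the first two claims.

Now start from $0<|\xi|\le1$. A mistake has probability at most $C|\xi|$, and given a mistake the density of $w$ is at most $C$. Equation (2) gives

$$|\xi'|\ge\tfrac12|\xi|\sqrt{1-(n\cdot w)^2},\qquad n=\xi/|\xi|.\tag{3}$$

The function $(1-(n\cdot w)^2)^{-1/4}$ is integrable for $N\ge3$. So $\langle|\xi^m|^{-1/2}\rangle$ increases in one step by at most $C\langle|\xi^m|^{1/2}\rangle\le C(m+1)^{-1/2}$, and is $O(m^{1/2})$. Restarting at the first time with $\theta\le\pi/4$ proves the last claim. ∎

**Proposition 1.** *Fix $K\ge2$. If the variety collapses, then $\langle\epsilon_{\rm MV}^m\rangle/\langle\epsilon_1^m\rangle$ and $\langle\epsilon_{\rm WM}^m\rangle/\langle\epsilon_1^m\rangle$ tend to $1$. If it is maintained, then $\limsup_m\langle\epsilon_{\rm WM}^m\rangle/\langle\epsilon_1^m\rangle<1$.*

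*Proof.* By Lemma 1, $\langle\epsilon_1^m\rangle$ is of exact order $1/m$. Both ensembles follow the students when these are unanimous. Each ensemble error is therefore at most $\sum_k\epsilon_k$, so $m$ times this error is bounded in $L^2$. It also differs from $\epsilon_1$ by at most $\sum_{k\ge2}\arccos(q_{1k})/\pi$. Under collapse this difference is $o(1/m)$ in probability, and hence in mean.

For the weight mean, $\pi\epsilon_{\rm WM}=K^{-1}|\sum_k\theta_kn_k|+o(1/m)$ in probability, and hence in mean. Moreover,

$$\Big|\sum_k\theta_kn_k\Big|\le\sum_k\theta_k-2\min(\theta_1,\theta_2)\big(1-\cos(\phi/2)\big).$$

If the variety is maintained, Lemma 1 shows that the subtracted term exceeds $1/(Cm)$ with probability at least $1/2$. ∎

We next follow two students in the hemisphere. Put

$$\rho_k=|\xi_k|,\qquad\rho=\max(\rho_1,\rho_2),\qquad r=\frac{|\xi_2-\xi_1|}{\rho_1},\qquad c=\frac{|n_1\cdot(\xi_2-\xi_1)|}{|\xi_2-\xi_1|}.$$

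Collapse is equivalent to $r^m\to0$, and $\sin\phi=(\rho_1/\rho_2)\,r\sqrt{1-c^2}$.

Call a step *effective* if at least one of the two students errs, and write $\langle\cdot\rangle_e$ for the average given such a step. For small $\rho$, an effective step has probability of order $\rho$, and the conditional density of $w$ is bounded. The Jacobian of Eq. (2) is $I-\eta ww^T+O(\rho^2)$ where $f>0$, and $I$ elsewhere. Hence $|\xi_2'-\xi_1'|\le2|\xi_2-\xi_1|$.

The new direction $n_k'$ is that of

$$n_k-\tau_kw,\qquad\tau_k=\frac{\eta\,(n_k\cdot w-s/\rho_k)_+}{1+s^2}.\tag{4}$$

These two vectors have length at most one, and together with $w$ they span the same volume as $n_1,n_2,w$. Thus $\sin\phi'\ge\sin\phi\cdot\mathrm{dist}(w,\mathrm{span}(n_1,n_2))$. With Eq. (3), we obtain for small $\rho$

$$\langle(\rho/\rho')^{1/2}\rangle_e\le C,\qquad\langle(r'/r)^{1/2}\rangle_e\le C,\qquad\langle(\sin\phi/\sin\phi')^{1/2}\rangle_e\le C,\tag{5}$$

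where the last bound requires $N\ge4$. Every update adds a multiple of $w$ to the projection of $J_k$. The same volume argument therefore shows, for $N\ge4$, that $\sin\phi^m>0$ almost surely for all $m$.

Consider a sequence of states with $\rho\to0$ and $r\to0$. After rotating and passing to a subsequence, $n_1=n$ is fixed and the direction of $\xi_2-\xi_1$ tends to a unit vector $e$. Put $s=\rho\sigma$ and $a=n\cdot w$. Given an effective step, the law of $(w,\sigma)$ converges in total variation to the uniform law on $\{0<\sigma<a\}$. Under this law $w$ has density proportional to $a_+$, and $U=1-\sigma/a$ is independent of $w$ and uniform on $(0,1)$. At each point of this set both students eventually err, so

$$\frac{\xi_1'}{\rho_1}\to\hat n=n-\eta Uaw,\qquad\frac{\xi_2'-\xi_1'}{|\xi_2-\xi_1|}\to\hat e=e-\eta(e\cdot w)w.\tag{6}$$

The passage from $c=|n\cdot e|$ to $\hat c=|\hat n\cdot\hat e|/(|\hat n||\hat e|)$ defines a Markov operator $Ph(c)=\langle h(\hat c)\rangle$ on $[0,1]$. It preserves continuous functions by dominated convergence. The limiting mean increments of $\log r$ and $\log\sin\phi$ are

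$$g(c)=\Big\langle\log\frac{|\hat e|}{|\hat n|}\Big\rangle,\qquad G(c)=g(c)+\frac12\Big\langle\log\frac{1-\hat c^2}{1-c^2}\Big\rangle.\tag{7}$$

We set $G(1)=+\infty$, since $\hat c<1$ almost surely when $c=1$.

**Lemma 2.** *Suppose each state has a nonnegative "size" and a random variable $Y$, with $\langle\exp(-Y/2)\rangle\le C$ for small sizes. Suppose every sequence of states whose size tends to zero has a subsequence along which $Y$ converges in law to a $(-\infty,\infty]$-valued variable of positive mean. Then there are $\varepsilon>0$, $p\in(0,1/2]$ and $\Lambda<1$ such that $\langle\exp(-pY)\rangle\le\Lambda$ whenever the size is below $\varepsilon$.*

*Proof.* For some large $L$ we have $\langle\min(Y,L)\rangle\ge1/L$ at all sizes below $1/L$. Otherwise, uniform integrability of the negative parts would produce a limit $Y_\infty$ with $\langle\min(Y_\infty,L_0)\rangle\le0$ for every $L_0$. Taylor's formula now gives $\langle\exp(-p\min(Y,L))\rangle\le1-p/L+C_Lp^2$ for $p\le1/4$. Take $p$ small. ∎

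**Proposition 2.** *Let $h$ be continuous on $[0,1]$.*

*(i) If $\eta\le1$ and $g+Ph-h<0$ on $[0,1]$, the variety collapses.*

*(ii) If $N\ge4$ and $G+Ph-h>0$ on $[0,1]$, the variety is maintained.*

*Proof of (i).* Take the size to be $\max(\rho,r)$, and let $-Y$ be the increment of $\log r+h(c)$ in an effective step. By Eqs. (5) and (6), Lemma 2 applies. Thus $W=r^p\exp(ph(c))$, taken as zero when $r=0$, satisfies $\langle W'\rangle_e\le\Lambda W$ while $\rho,r<\varepsilon$. Recall that $\rho$ never increases. By the maximal inequality there is $r_0>0$ such that, from $\rho<\varepsilon$ and $r<r_0$, the ratio $r$ stays below $\varepsilon$ forever with probability at least $1/2$. On that event $r\to0$ almost surely, because $\Lambda<1$.

We show that $r<r_0$ can be reached. Fix $L$ and suppose $1/L\le\rho_2/\rho_1\le L$. Divide $\xi$ and $s$ by the starting value of $\rho$. As this value tends to zero, Eq. (2) converges locally uniformly to

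$$X\mapsto X-\eta(X\cdot w-\sigma)_+w .$$

For $\eta\le1$, iterates of this map converge to the projection onto the half-space $X\cdot w\le\sigma$.

If $X_1$ and $X_2$ point in opposite directions, one oblique step ends this. Let $n_0$ be their bisector. Projections with $\sigma=0$, where $\pm w$ runs through an orthonormal basis of the complement of $n_0$, put both points on the open ray through $n_0$. A projection with $w=n_0$ and small $\sigma>0$ then merges them at $\sigma n_0\ne0$. So some finite sequence of effective steps achieves $r<r_0$.

By continuity, the same holds for nearby starting pairs, nearby steps and small $\rho$. The conditional density of $(w,\sigma)$ is bounded below on the effective region. By compactness of the set of rescaled starting pairs, the event $\mathcal E=\{r^m\to0\}$ thus has probability at least some $p_L>0$ from all such states with $\rho$ small enough.

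By Lemma 1, the state at a late time is of this kind with probability as close to one as we wish, if $L$ is large. By Lévy's zero-one law, the conditional probability of $\mathcal E$ given the past converges to its indicator. Hence $\mathcal E$ has probability one.

*Proof of (ii).* Take the size to be $\max(\rho,\sin\phi)$, and let $Y$ be the increment of $\log\sin\phi+h(c)$ in an effective step. Along subsequences with $r\to0$, Eq. (6) gives a limit with mean $G+Ph-h>0$.

Otherwise we may assume that $r$ is bounded below, that $n_2\to\pm n_1$, and that each $\rho_k/\rho$ converges. With the plus sign, the two limits of $\rho_k/\rho$ differ, so the limits of $\tau_1$ and $\tau_2$ in Eq. (4) differ almost surely. With the minus sign, exactly one of them is nonzero. In both cases the new directions are almost surely not parallel in the limit, and $Y\to+\infty$ in probability. Thus Lemma 2 applies.

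Restart the process when $\rho<\varepsilon$, and put

$$F=\big(\sin\phi\,\exp h(c)\big)^{-p/2}\rho^{-t},\qquad0<t\le1/4 .$$

If $\sin\phi<\varepsilon$, the Cauchy–Schwarz inequality and Eq. (5) give $\langle F'\rangle_e\le\Lambda^{1/2}C^{2t}F$. This is at most $F$ when $t$ is small. If $\sin\phi\ge\varepsilon$, they give $\langle F'\rangle_e\le C\rho^{-t}$. An effective step has probability at most $C\rho$, so the moment bound of Lemma 1 yields

$$\langle F^{m+1}\rangle\le\langle F^m\rangle+C\langle(\rho^m)^{1-t}\rangle\le\langle F^m\rangle+C(m+1)^{t-1}.$$

Hence $m^{-t}F^m$ is bounded in probability. So is $m\rho^m$, and therefore so is $1/\sin\phi^m$. ∎

## IV. RESULT

**Theorem.** *In the model of Sec. II the following hold.*

*(a) If $N\ge14$, the variety is maintained for every $\eta\in(0,2]$.*

*(b) If $3\le N\le13$, there is $\eta_N>0$ such that the variety collapses for every $\eta\in(0,\eta_N]$.*

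*(c) If $\eta=1$, the variety collapses for $N=3,4,5$ and is maintained for $N\ge7$.*

### A. Averages used in the calculations

Write $e=cn+\sqrt{1-c^2}\,u$, where $u$ is a unit vector orthogonal to $n$. Put

$$A=a^2,\qquad b=u\cdot w=\sqrt{1-A}\,\beta,\qquad v=\eta U,\qquad\alpha=\eta(2-\eta),\qquad\gamma=v(2-v).$$

The variables $A,\beta,U$ are independent. The law of $A$ is $\mathrm{Beta}(1,\frac{N-2}2)$, and $\beta$ is a coordinate of a uniform unit vector in $\mathbb R^{N-2}$. Equivalently, $(A,b^2,1-A-b^2)$ is Dirichlet with parameters $(1,\frac12,\frac{N-3}2)$. With $N_j=N(N+2)\cdots(N+2j-2)$,

$$\langle A^j\rangle=\frac{2^jj!}{N_j},\qquad\langle b^{2j}\rangle=\frac{(2j-1)!!}{N_j},\qquad\langle Ab^2\rangle=\frac2{N_2}.\tag{8}$$

Let $D=|\hat n|^2=1-\gamma A$ and $\kappa=c/\sqrt{1-c^2}$. Then

$$\frac{\hat e}{\sqrt{1-c^2}}=\kappa\hat n+u-\big(\eta b+\kappa(\eta-v)a\big)w .$$

The component of $u$ orthogonal to the plane of $n$ and $w$ has length $\sqrt{1-\beta^2}$. Computing the area spanned by $\hat n$ and $\hat e$ therefore gives

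$$2G(c)=-\langle\log D\rangle+\big\langle\log[1-\beta^2+(\delta-\mu\beta)^2]\big\rangle,\tag{9}$$

$$\delta=\kappa(\eta-v)\sqrt{\frac{A(1-A)}D},\qquad\mu=\frac{1-vA-\eta(1-A)}{\sqrt D}.$$

Here $|\mu|\le1$, because $D(1-\mu^2)=(1-A)[\alpha+A(\eta-v)^2]$.

At $c=0$ we have $|\hat e|^2=1-\alpha b^2$ and $\hat n\cdot\hat e=-yab$, where $y=\eta+v-\eta v$. We shall use

$$\begin{aligned}\langle\gamma\rangle&=\eta-\tfrac13\eta^2,&\langle\gamma^2\rangle&=\tfrac43\eta^2-\eta^3+\tfrac15\eta^4,\\ \langle\gamma^3\rangle&=2\eta^3-\tfrac{12}5\eta^4+\eta^5-\tfrac17\eta^6,\quad&\langle y^2\rangle&=\tfrac13\eta^2(7-5\eta+\eta^2).\end{aligned}\tag{10}$$

### B. Fourteen or more inputs

We prove (a) by showing that $G(c)\ge G(0)>0$. Proposition 2(ii) then applies with $h=0$.

Put $S=1-\beta^2+\mu^2\beta^2$, $X=\delta^2/S$ and $Z=\mu^2\beta^2/S$. Then $1-\beta^2\le S\le1$ and $Z\le\beta^2$. Pairing $\beta$ with $-\beta$ in Eq. (9) gives

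$$4G(c)-4G(0)=\big\langle\log[(1+X)^2-4XZ]\big\rangle .$$

Factor out $(1+X)^2$ and use $\log(1+t)\ge t/(1+t)$ on each factor. This gives

$$\log[(1+X)^2-4XZ]\ge\frac X{1+X}\Big(2-\frac{4\beta^2}{1-\beta^2}\Big)\ge\frac{\delta^2}{1+\delta^2}\Big(2-\frac{4\beta^2}{(1-\beta^2)^2}\Big).$$

Now $\delta$ is independent of $\beta$, and

$$\Big\langle\frac{\beta^2}{(1-\beta^2)^2}\Big\rangle=\frac{N-4}{(N-5)(N-7)}<\frac12 .$$

Hence $G(c)\ge G(0)$.

At $c=0$, the squared area spanned by $\hat n$ and $\hat e$ is

$$Q=D(1-\alpha b^2)-y^2Ab^2=1-\gamma A-\alpha b^2-(\eta-v)^2Ab^2 .$$

Consequently

$$2G(0)=\Big\langle-\log(1-\gamma A)+\log(1-\alpha b^2)-\log\Big(1+\frac{y^2Ab^2}Q\Big)\Big\rangle.\tag{11}$$

We bound the three terms in turn. For the first, we keep three terms of its positive series. For the second, we keep three terms and bound the remainder by

$$\frac{\alpha^4}4\Big\langle\frac{b^8}{1-b^2}\Big\rangle=\frac{105\,\alpha^4}{4(N-3)N_3}\le\frac{2\alpha^4}{15N_2}.$$

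For the third, put $\omega=\alpha$ if $\eta\le1$, and $\omega=1$ otherwise. Then $Q\ge1-\omega T$, where $T=A+b^2$. For $\eta\le1$ this follows from $\gamma+(\eta-v)^2\le\alpha$. For $\eta>1$ it follows from $Q\ge D(1-\beta^2)\ge(1-A)(1-\beta^2)$.

Under the weight $Ab^2$, the law of $T$ is $\mathrm{Beta}(\frac72,\frac{N-3}2)$. The weighted means of $T$ and $T^2/(1-T)$ are $7/(N+4)$ and $63/[(N+4)(N-5)]$, both at most $7/18$. Since $1/Q\le1+\omega T+\omega^2T^2/(1-T)$, we arrive at

$$\begin{aligned}2N_2G(0)\ge{}&\frac{N+2}3\eta^2+4\langle\gamma^2\rangle+\frac{16\langle\gamma^3\rangle}{N+4}\\&-\frac32\alpha^2-\frac5{18}\alpha^3-\frac2{15}\alpha^4-2\langle y^2\rangle\Big(1+\frac7{18}(\omega+\omega^2)\Big).\end{aligned}\tag{12}$$

The right side increases with $N\ge14$, because $\langle\gamma^3\rangle\le\langle\gamma^2\rangle\le4\eta^2/3$. Let $\Pi$ be its value at $N=14$.

For $\eta\le1$, the terms of order $\eta^2$ cancel, and Eq. (10) gives

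$$\frac\Pi{\eta^3}=\frac{34}{27}-\frac{163}{54}\eta+\eta^2\Big[\frac{266}{27}-\frac{961}{126}\eta+\frac73\eta^2-\frac7{27}\eta^3\Big]-\frac2{15}\eta(2-\eta)^4 .$$

The bracket decreases on $[0,1]$ and exceeds $4$ at $\eta=1$. The last subtracted term is largest at $\eta=2/5$, where it is below $0.35$. Thus $\Pi/\eta^3\ge0.9-3.1\eta+4\eta^2>0$.

For $1\le\eta\le2$, we have $\alpha\le1$, $\langle y^2\rangle\le\eta^2$ and $\langle\gamma^2\rangle\ge\langle\gamma\rangle^2\ge4/9$. Hence

$$\Pi\ge\Big(\frac{16}3-\frac{32}9\Big)\eta^2+\frac{16}9-2>0 .$$

This proves (a). ∎

### C. Thirteen or fewer inputs

Take $h(c)=-c^2/2$ and put $\Psi=g+Ph-h$. For small $\eta$, the vectors $\hat n$ and $\hat e$ stay away from zero. Therefore

$$\Psi(c)=\eta\Psi_1(c)+\eta^2\Psi_2(c)+O(\eta^3)$$

uniformly on $[0,1]$, with $\Psi_2$ continuous.

Equation (8) gives $\langle a^2\rangle=2/N$, $\langle(e\cdot w)^2\rangle=(1+c^2)/N$ and $\langle a\,e\cdot w\rangle=2c/N$. To first order, Eq. (6) then yields $g=-\eta c^2/N$ and $Ph-h=\eta c^2(1-c^2)/N$. Thus

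$$\Psi_1(c)=-c^4/N .$$

At $c=0$ we have $2\Psi=\langle\log(1-\alpha b^2)-\log(1-\gamma A)-y^2Ab^2\rangle+O(\eta^3)$. By Eqs. (8) and (10),

$$2N(N+2)\,\Psi_2(0)=\frac{N+2}3+\frac{16}3-6-\frac{14}3=\frac{N-14}3 .\tag{13}$$

For $N\le13$, the function $\Psi_2$ is therefore negative on some interval $[0,c_0]$, while $\Psi_1\le-c_0^4/N$ on $[c_0,1]$. Hence $\Psi<0$ on $[0,1]$ for all small $\eta$. Proposition 2(i) proves (b). ∎

### D. Unit learning rate

Let $\eta=1$, and let $\chi$ be the angle between the projections of $n$ and $e$ onto $w^\perp$. Equation (6) gives

$$\hat c=|\cos\chi|\cos\zeta,\qquad\tan\zeta=\frac{(1-U)a}{\sqrt{1-A}},\qquad\cot\chi=\frac{\kappa\sqrt{1-A}-a\beta}{\sqrt{1-\beta^2}} .$$

When $N=3$ or $c=1$, this means $|\cos\chi|=1$.

*Reduction to the invariant law.* Given $w$, the variable $\hat c$ has a positive density between $|\cos\chi|\sqrt{1-A}$ and $|\cos\chi|$. This interval contains any prescribed point of $(0,1)$ when $w$ is close to $n$ and much closer to the plane of $n$ and $e$. So every transition law of $P$ is equivalent to Lebesgue measure, and $P$ has a unique invariant law $\nu$.

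Every weak limit of time averages is invariant. Hence $j^{-1}\sum_{i<j}P^i\tilde g\to\nu(\tilde g)$ uniformly for each continuous $\tilde g$ (compare Ref. [11]). This average equals $\tilde g+Ph-h$ for

$$h=\sum_{i<j}\Big(1-\frac{i+1}j\Big)P^i\tilde g .$$

By Fatou's lemma, $g$ is upper semicontinuous and bounded above. For $N\ge4$, Eq. (9) likewise shows that $G$ is lower semicontinuous and bounded below. We approximate them by continuous functions from above and below, respectively. Proposition 2 then shows that $\nu(g)<0$ implies collapse, and that $\nu(G)>0$ implies maintenance.

*Monotonicity.* Given $a$, the variable $|\cot\chi|$ increases stochastically with $c$. To see this for $N\ge4$, put $\beta=\sin t$, where $t\in[-\pi/2,\pi/2]$ has density proportional to $\cos^{N-4}t$. For $0<t_1<\pi/2$, the event $|\cot\chi|\le a\tan t_1$ is

$$t_0-t_1\le t\le\min(t_0+t_1,\ \pi-t_0-t_1),\qquad t_0=\arcsin\frac{\kappa\sqrt{1-A}\cos t_1}a,$$

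and it is empty if $t_0$ is undefined. As $\kappa$ grows, this interval first slides away from zero and then shrinks. Its probability does not increase.

It follows that $P$ preserves stochastic order. It also follows that $G$ is nondecreasing, since the bracket in Eq. (9) equals $(1-\beta^2)(1+\cot^2\chi\sin^2\zeta)$.

The function $g$ is nonincreasing. Indeed, $2g=-\langle\log D\rangle+\langle\log(1-(e\cdot w)^2)\rangle$. Condition on the length $\ell$ of the projection of $w$ onto the plane of $n$ and $e$. The second term is then a negative multiple of the convolution of $|\cos t|$ and $-\log(1-\ell^2\cos^2t)$ on $\mathbb R/\pi\mathbb Z$, evaluated at $\arccos c$. A convolution of symmetric decreasing functions on a circle is symmetric decreasing.

*Comparison with the uniform law.* Let $\nu_0$ be the law of $c$ when $e$ is uniform. It is the law of $|\beta|\cos\zeta_0$, where $\tan\zeta_0$ is independent of $\beta$ and has density proportional to $(1+t^2)^{-(N-1)/2}$ on $t>0$.

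Similarly, $\nu_0P$ is the law of $|\beta|\cos\zeta$ with independent factors. Here $\tan\zeta$ has density proportional to $\int_t^\infty(1+s^2)^{-N/2}ds$. The ratio of this density to the former is proportional to

$$\int_1^\infty\frac{s^{1-N}\,ds}{\sqrt{s^2-1/(1+t^2)}},$$

which decreases in $t$. Thus $\nu_0P$ stochastically dominates $\nu_0$. Iterating shows that $\nu$ dominates $\nu_0$, so

$$\nu(g)\le\nu_0(g),\qquad\nu(G)\ge\nu_0(G).$$

*Evaluation.* Let $H_j$ be the mean of $-\log(1-\beta_j^2)$, where $\beta_j$ is a coordinate of a uniform unit vector in $\mathbb R^j$. Let $I_j=\int_0^{\pi/2}t\cos^jt\,dt$. These satisfy

$$H_2=2\log2,\quad H_{j+1}=\frac2{j-1}-H_j,\qquad I_0=\frac{\pi^2}8,\quad I_1=\frac\pi2-1,\quad I_j=\frac{j-1}jI_{j-2}-\frac1{j^2}.$$

Integration over $U$ and then over $a$ gives

$$M_1\equiv\langle\cos^2\zeta\rangle=(N-2)I_{N-2},\qquad M_2\equiv\langle\cos^4\zeta\rangle=\frac12\Big(M_1+\frac{N-2}N\Big),$$

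and $E\equiv-\langle\log D\rangle=2(1-M_1)$.

We have $2\nu_0(g)=E-H_{N-1}$. For $N=3,4,5$ this equals, respectively,

$$4-\pi-2\log2,\qquad1-\frac{\pi^2}4+2\log2,\qquad\frac{23}3-2\pi-2\log2 .$$

These values are about $-0.528$, $-0.081$ and $-0.0028$, so the variety collapses.

Equation (7) gives $2\nu_0(G)=E+\langle\log(1-\beta^2\cos^2\zeta)\rangle$. Expand the logarithm and use $\langle\cos^{2i}\zeta\rangle\le M_2$ for $i\ge2$. Then $2\nu_0(G)\ge E-\bar E$, where

$$\bar E=\frac{M_1}{N-2}+M_2\Big(H_{N-2}-\frac1{N-2}\Big).$$

The recursions give the following values, rounded to four decimals.

| $N$ | 7 | 8 | 9 | 10 | 11 | 12 | 13 |
|---|---|---|---|---|---|---|---|
| $E$ | 0.2446 | 0.2070 | 0.1793 | 0.1581 | 0.1414 | 0.1279 | 0.1167 |
| $\bar E$ | 0.2395 | 0.1930 | 0.1617 | 0.1392 | 0.1222 | 0.1089 | 0.0982 |

Thus the variety is maintained for $7\le N\le13$. Together with (a), this proves (c). ∎

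## V. DISCUSSION

The calculation in Sec. IV C shows where the critical dimension comes from. To first order in $\eta$, learning draws every student straight toward the teacher. This removes relative differences in distance from the teacher and leaves the angle $\phi$ unchanged. The fate of the variety is therefore decided at order $\eta^2$.

At that order, Eq. (13) contains two competing parts. The term $(N+2)/3$ separates the students. It arises because their difference in Eq. (6) receives the full step $\eta$, while their common error receives the random step $\eta U$. The remaining terms come from fourth moments of the input and sum to $-16/3$. They are negligible in the thermodynamic limit, but they dominate below $N=14$.

The learning curve of one student does not reveal this transition, since it has order $1/m$ on both sides by Lemma 1. For $7\le N\le13$, the Theorem also shows that lowering the rate from $1$ to a small value eliminates the asymptotic gain of the ensemble. In this sense the affinity of AdaTron learning for ensembles, found in Ref. [3], depends on both dimension and rate.

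Some cases are not settled here. The two bounds of Sec. IV D do not decide $N=6$ at $\eta=1$. We have not computed $\eta_N$ or shown that there is only one transition in $\eta$. Where the variety is maintained, we have proved a gain for the weight mean but not for the majority vote. Finally, our proofs use a common rate. If the lengths $l_k$ in the rule of Ref. [3] evolve freely at finite $N$, the students have different effective rates $1/l_k$, and the Theorem does not cover that situation.

## VI. CONCLUSION

We have analyzed online AdaTron ensembles at fixed dimension $N\ge3$, with a noiseless teacher, spherical inputs and a common constant learning rate. The variety among students is maintained at every rate in $(0,2]$ exactly when $N\ge14$, and the weight mean then keeps a constant-factor advantage over one student. In each smaller dimension, sufficiently small rates make any fixed number of students asymptotically equivalent to one. At unit rate the same collapse occurs for $N=3,4,5$, while the variety survives for $N\ge7$.
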